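\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\title[Exact Sampling with a Time-Independent Potential]{Exact Sampling in Finite Time by Langevin Dynamics\\ with a Time-Independent Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
Can a time-homogeneous diffusion produce any distribution at a prescribed time? Ekstr\"om, Hobson, Janson and Tysk (2013) answered this question for martingales on the real line. We answer it for Langevin diffusions in every dimension. Given a compactly supported initial law, a smooth positive probability density on $\R^d$ and a time $T>0$, we show that there is a smooth time-independent potential whose Langevin diffusion has exactly that density at time $T$. No condition on tails or on the size of $T$ is needed. The result also holds for Gaussian initial laws and Gaussian-smoothed bounded data, and on closed manifolds for arbitrary initial laws and piecewise constant annealing schedules. The proof combines a change of clock with a Lyapunov function, which have analogues in Kim's analysis of multiplicative noise conditioning, to bound every potential that solves the problem.
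\end{abstract}

\maketitle

\section{Introduction}
Generative diffusion models carry a simple law $\mu$ to a target law $\nu$ in a finite time $T$. They do so with a drift that depends on time, such as the score of a noising process \cite{SSKKEP} or the drift of a Schr\"odinger bridge \cite{Follmer}. Langevin dynamics,
\begin{equation}\label{langevin}
dX_t=-\nabla\phi(X_t)dt+\sqrt2\,dW_t,\qquad X_0\sim\mu,
\end{equation}
uses one time-independent potential instead. With the usual choice $\phi=-\log p$, where $p$ is the density of $\nu$, it reaches $\nu$ only as $t\to\infty$. In this paper, we ask whether some other potential gives $X_T\sim\nu$ exactly, and we show that the answer is yes.

The question whether time-homogeneous diffusions can produce any distribution at a fixed time was raised in \cite{EHJT}. It was answered there, and in \cite{Noble}, for generalized martingale diffusions on the line, where the unknown is the speed measure. The version with an independent exponential time is treated in \cite{CHO}. These constructions are one-dimensional. The noiseless problem in $\R^d$ was posed in \cite{DF} and solved there for a class of densities with convex support, by vector fields that need be neither continuous nor gradients. Recent autonomous generative flows reach targets carried by lower-dimensional sets, either at a time that depends on the starting point \cite{BTM} or in infinite time \cite{EFM}.

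For \eqref{langevin} itself, the condition $X_T\sim\nu$ is what short-run training of energy-based models tries to achieve \cite{NHZW,ACDS}. It also arises when a potential is fitted to two snapshots of a population \cite{HGJ}. In the language of partial differential equations, it is an inverse parabolic problem with final overdetermination \cite{Isakov}, with the drift as the unknown. To our knowledge, its solvability for general data has remained open, even for $d=1$. The difficulty is that a very steep potential might move a concentrated packet of mass into place just at time $T$, so the data give no evident bound on $\phi$.

Our question is motivated by the work of Kim \cite{Kim} on score models of the form $\sigma_t^{-\alpha}s(x)$ \cite{SE20}. Such a model cannot represent the true score. Kim observes that the scalar factor only changes the clock of the probability flow, and then studies the resulting autonomous system through a function that is monotone along trajectories. That paper concerns the long-time behavior of the noiseless system. We use two analogous devices at a finite time and with the noise kept.

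In Section \ref{sec-2}, we write $\phi=\psi-\log p$ and turn the problem into a fixed point equation. A solution satisfies a linear elliptic equation whose right-hand side is the logarithmic time derivative of the density at time $T$.

In Section \ref{sec-3}, we bound that derivative. A change of clock expresses it through a martingale, and the size of the martingale is controlled by the decrease of a Lyapunov function. The $L^2$ form of this bound is known as the thermodynamic uncertainty relation \cite{LGU,KS}, and the pathwise form of the Lyapunov function is from \cite{FJ,KST}. Our contribution is to use a pointwise version of the bound, together with Harnack's inequality, as an a priori estimate for the unknown potential.

In Section \ref{sec-4}, we deduce existence, first on closed manifolds and then on $\R^d$. The main result is Theorem \ref{Theuclid}. It implies that, from any compactly supported $\mu$, the laws attainable at time $T$ by non-explosive diffusions \eqref{langevin} with smooth $\phi$ are precisely those with a smooth positive density.

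\section{Formulating the problem}\label{sec-2}
This section fixes the notation and derives the two equations satisfied by a solution.

\subsection{Steering potentials}
Let $M$ be $\R^d$ or a closed connected Riemannian manifold of dimension $d\geq1$, with volume element $dx$. Throughout, the target is a probability measure
\[
\nu=p\,dx,\qquad p\in C^\infty(M),\quad p>0.
\]
On a manifold, \eqref{langevin} stands for the diffusion with generator $\Delta-\nabla\phi\cdot\nabla$.

\begin{definition}
A function $\phi\in C^2(M)$ {\it steers $\mu$ to $\nu$ in time $T$} if the solution of \eqref{langevin} almost surely does not explode on $[0,T]$, and $X_T$ has law $\nu$.
\end{definition}

If $\phi$ is smooth, then the law of $X_T$ has a smooth positive density, by parabolic regularity and the strong maximum principle. The standing condition on $\nu$ is therefore necessary for a smooth solution to exist.

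\subsection{Equations for the potential}\label{sec-2-2}
From here to the end of Subsection \ref{sec-4-1}, $M$ is closed. For $\psi\in C^2(M)$, set
\[
\phi:=\psi-\log p,\qquad \pi:=e^{-\phi}dx=e^{-\psi}\nu,\qquad Z:=\pi(M),
\]
and
\[
\mathcal L:=\Delta+\nabla\log p\cdot\nabla,\qquad L:=\Delta-\nabla\phi\cdot\nabla=\mathcal L-\nabla\psi\cdot\nabla.
\]
The operator $\mathcal L$ depends only on the target. The semigroup $P_t=e^{tL}$ has a positive symmetric kernel $k_t(x,y)$ with respect to $\pi$. For $t>0$ the law of $X_t$ is $u_t\pi$, where
\begin{equation}\label{ut}
u_t(x):=\int_Mk_t(x,y)d\mu(y),\qquad \partial_tu=Lu,\qquad\int_Mu_t\,d\pi=1.
\end{equation}

\begin{proposition}\label{Propequation}
The potential $\phi=\psi-\log p$ steers $\mu$ to $\nu$ in time $T$ if and only if
\begin{equation}\label{fixedpoint}
u_T=e^\psi.
\end{equation}
In that case $\psi$ is smooth, and
\begin{equation}\label{elliptic}
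\mathcal L\psi=\partial_t\log u_t\big|_{t=T}.
\end{equation}
\end{proposition}
\begin{proof}
The equation $u_T\pi=\nu$ is \eqref{fixedpoint}. Smoothness follows from Lemma \ref{Lemmaregular}(ii). Finally,
\[
\partial_t\log u_t\big|_{t=T}=e^{-\psi}Le^\psi=L\psi+|\nabla\psi|^2=\mathcal L\psi.\qedhere
\]
\end{proof}

\section{Derivation of a priori estimates}\label{sec-3}
In this section, we estimate the right-hand side of \eqref{elliptic} with constants that do not depend on the potential. We then derive two bounds on $\psi$, suited to different initial laws.

\subsection{Change of clock}
Put $f_t:=\log u_t$. The probability flow of \eqref{langevin} has velocity $-\nabla f_t$. Adding $\varepsilon$ times this velocity to the drift multiplies the flow by $1+\varepsilon$, which only changes its clock. By Girsanov's theorem, the time derivative of the density should therefore be the conditional expectation of a stochastic integral of $\nabla f$. The quadratic variation of this integral is governed by the decrease of $f_t(X_t)$, which serves as our Lyapunov function. The next proposition makes this precise.

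\begin{proposition}\label{Propclock}
Let $\psi$ be smooth, and let $u=e^f$ be a smooth positive solution of $\partial_tu=Lu$ on $[0,\tau]\times M$ with $\int u_0\,d\pi=1$. Let $X$ be the diffusion with generator $L$ and initial law $u_0\pi$. Define
\[
q:=\partial_tf_t\big|_{t=\tau},\qquad S:=f_0(X_0)-f_\tau(X_\tau).
\]
Then
\begin{equation}\label{TUR}
2\tau^2\,\E\big[q(X_\tau)^2\big]\leq\E S.
\end{equation}
Moreover, for each $\lambda\in(0,1]$ there is a random variable $\zeta\geq0$, with $\|\zeta\|_{L^m}\leq3m$ for all $m\geq1$, such that almost surely
\begin{equation}\label{pointwise}
\tau|q(X_\tau)|\leq\E\big[\lambda S+\lambda^{-1}\zeta\,\big|\,X_\tau\big].
\end{equation}
\end{proposition}
\begin{proof}
We apply It\^o's formula to $f_t(X_t)$ in both directions of time. Adding the two formulas gives $2\tau q(X_\tau)=-\E[\mathcal M\,|\,X_\tau]$, where $\mathcal M$ is the forward martingale term. Two exponential martingales then compare $|\mathcal M|$ with $S$. The computation is carried out in Appendix \ref{Proofclock}.
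\end{proof}

\subsection{Initial laws with prescribed support}
The first bound is local. It does not depend on the manifold or the target away from a fixed set, and this is what will let us pass to $\R^d$. The parameter $\theta$ is needed for a homotopy.

\begin{proposition}\label{Proplocal}
Let $K\subset M$ be compact, and let $U,U'$ be connected open sets with $K\subset U$ and $\overline U\subset U'$. All three may equal $M$. Let $\theta\in[0,1]$, and let $\mu'$ be a probability measure supported in $K$. If $\psi-\log p$ steers $(1-\theta)\pi/Z+\theta\mu'$ to $\nu$ in time $T$, then
\[
\|\nabla\psi\|_{C^{0,1/2}(\overline U)}\leq C,
\]
where $C$ depends only on $T,K,U,U'$ and on the restrictions of the metric and of $p$ to $U'$.
\end{proposition}
\begin{proof}
Take a constant $H$ with $u_{T/2}\leq e^H$, and let $w:=1+H-\psi\geq1$. By \eqref{elliptic} and \eqref{pointwise}, $w$ solves $\mathcal Lw+Vw=0$ with $V$ bounded in every $L^m(\nu)$. Harnack's inequality then bounds $w$ by its minimum on $K$. This minimum grows only logarithmically in $\sup_U|\nabla\psi|$, so the estimate closes. See Appendix \ref{Prooflocal} for the full argument.
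\end{proof}

\subsection{Targets with a Poincar\'e inequality}
We say that $\nu$ has Poincar\'e constant at most $C_P$ if $\operatorname{Var}_\nu F\leq C_P\int|\nabla F|^2d\nu$ for all $F\in C_c^\infty(M)$. The second bound does not depend on the dimension.

\begin{proposition}\label{Proppoincare}
Let $\nu$ have Poincar\'e constant at most $C_P$, let $s>1$, and let $\mu=h\nu$ with $h$ smooth and positive. Suppose that $\psi-\log p$ steers $\mu$ to $\nu$ in time $T$, and that $\int\psi\,d\nu=0$. Then for every $m\geq2$,
\[
\|\psi\|_{L^m(\nu)}+\|\mathcal L\psi\|_{L^m(\nu)}\leq C,
\]
where $C$ depends only on $m,T,s$ and on upper bounds for $C_P$ and $\|h\|_{L^s(\nu)}$. In addition,
\begin{equation}\label{dimfree}
\|\nabla\psi\|_{L^2(\nu)}\leq\sqrt{C_P}\left(\frac1{\sqrt2\,T}+\frac{C_P}{2T^2}\right)\|h-1\|_{L^2(\nu)}.
\end{equation}
\end{proposition}
\begin{proof}
Here $S=\log h(X_0)+\psi(X_0)-\psi(X_T)$. A suitable $\lambda$ in \eqref{pointwise} bounds $\mathcal L\psi$ by the square root of a norm of $\psi$, while the Poincar\'e inequality bounds $\psi$ by $\mathcal L\psi$. Appendix \ref{Proofpoincare} contains the details.
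\end{proof}

\section{Existence of exact samplers}\label{sec-4}
We now solve \eqref{fixedpoint} on closed manifolds by the Leray--Schauder theorem, and reach $\R^d$ by approximation.

\subsection{Closed manifolds}\label{sec-4-1}
With $K=M$, Proposition \ref{Proplocal} is uniform over all initial laws. We can therefore allow the initial law to be the output of earlier stages of the sampler.

\begin{theorem}\label{Thclosed}
Let $M$ be closed, let $\mu$ be any probability measure on $M$, let $T>0$, and let $\beta:[0,T]\to(0,\infty)$ be a step function with finitely many steps. Then there is $\phi\in C^\infty(M)$ such that the diffusion with generator $\Delta-\beta(t)\nabla\phi\cdot\nabla$ and initial law $\mu$ has law $\nu$ at time $T$. In particular, some smooth potential steers $\mu$ to $\nu$ in time $T$.
\end{theorem}
\begin{proof}
The map $\psi\mapsto\log u_T$, taken modulo constants, is compact. Mixing the initial law with $\pi/Z$ deforms it to the zero map, and Proposition \ref{Proplocal} bounds all fixed points along the deformation. We verify these claims in Appendix \ref{Proofclosed}.
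\end{proof}

Taking the values of $\beta$ to be $\sigma_k^{-\alpha}$ gives the annealed Langevin dynamics with multiplicative noise conditioning of \cite{SE20,Kim}. Thus, on a torus for example, this class of models contains an exact sampler for every smooth positive target and every finite noise schedule.

Since the a priori bound applies to all solutions, it also yields uniqueness for long times, with no smallness condition on the potentials.

\begin{theorem}\label{Thunique}
Let $M$ be closed. There is $T_0$, depending only on $M$ and $p$, such that for every $T\geq T_0$ and every probability measure $\mu$, the potential steering $\mu$ to $\nu$ in time $T$ is unique up to an additive constant.
\end{theorem}
\begin{proof}
For $T\geq1$, all normalized solutions lie in one bounded subset of $C^2(M)$. On this set, the dependence of $\nabla\log u_T$ on $\psi$ is exponentially small in $T$. This is shown in Appendix \ref{Proofunique}.
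\end{proof}

\subsection{Euclidean space}
Now let $M=\R^d$. We need one of two conditions on the probability measure $\mu$.

\begin{assumption}\label{Acompact}
The measure $\mu$ has compact support.
\end{assumption}

\begin{assumption}\label{Apoincare}
The target $\nu$ has Poincar\'e constant at most $C_P<\infty$, and $\mu=h\nu$ with $h\in L^s(\nu)$ for some $s>1$.
\end{assumption}

\begin{theorem}\label{Theuclid}
Let $d\geq1$ and $T>0$, and let $\nu$ be a probability measure on $\R^d$ with a smooth positive density $p$. Under either Assumption \ref{Acompact} or Assumption \ref{Apoincare}, there is $\phi\in C^\infty(\R^d)$ that steers $\mu$ to $\nu$ in time $T$. If Assumption \ref{Apoincare} holds with $s=2$, then $\phi$ can be chosen so that $\psi=\phi+\log p$ satisfies \eqref{dimfree}.
\end{theorem}
\begin{proof}
We solve the problem on spheres that contain larger and larger Euclidean balls. Section \ref{sec-3} gives a locally convergent subsequence of potentials. It remains to exclude mass that travels far away and returns by time $T$. Reversibility rules this out, whatever the size of the drift at infinity. The complete proof is in Appendix \ref{Proofeuclid}.
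\end{proof}

\begin{remark}
Assumption \ref{Acompact} includes a deterministic starting point and puts no restriction on the tails of $\nu$. Assumption \ref{Apoincare} includes the usual setting of diffusion models, in which $\mu$ is a nondegenerate Gaussian and $\nu=\mu_{\mathrm{data}}*N(0,\sigma^2I)$ with $\mu_{\mathrm{data}}$ compactly supported. Indeed, such a $\nu$ satisfies a Poincar\'e inequality \cite{BGMZ}, and the bound $p(x)\geq ce^{-|x|^2/\sigma^2}$ gives $h\in L^s(\nu)$ for $s$ close to $1$. The left-hand side of \eqref{dimfree} is the distance between the exact drift $-\nabla\phi$ and the score $\nabla\log p$.
\end{remark}

\begin{remark}
Let $D>0$. If $\phi$ steers $\mu$ to $\nu$ in time $DT$, then $dX_t=-D\nabla\phi(X_t)dt+\sqrt{2D}\,dW_t$ has law $\nu$ at time $T$. Hence two snapshots as in Theorem \ref{Theuclid} are compatible with a gradient model of every diffusivity. In contrast, the full curve of marginals of such a model, observed out of equilibrium, determines both the drift and the diffusivity \cite{Guan}.
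\end{remark}

\section{Conclusion}
We have shown that time dependence of the drift is not needed for exact sampling in finite time. From any compactly supported initial law, a time-independent gradient drift produces any smooth positive density on $\R^d$ at any prescribed time. The proof is an existence argument and does not give an algorithm. We have not settled uniqueness for short times, or existence on $\R^d$ for initial laws outside our two assumptions. The multidimensional version of \cite{EHJT} under a martingale constraint is a separate problem that we have not treated.

\appendix

\section{Proofs}
\subsection{Auxiliary results concerning $u_t$}
We use the following standard facts. In (F1)--(F4), the constants also depend on the sets involved and on the metric and $p$ there.
\begin{enumerate}
\item[(F1)] {\it Parabolic Harnack inequality} \cite{AS}. Let $v\geq0$ solve $\partial_tv=\Delta v+b\cdot\nabla v$ on $(t-r^2,t+2r^2)\times B(y,r)$, where $r$ is small enough for $B(y,r)$ to lie in a fixed chart. Then $v(t,y)\leq C\inf_{B(y,r/2)}v(t+r^2,\cdot)$, where $C$ depends on $r$ and $b$ only through an upper bound for $r\|b\|_\infty$.
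\item[(F2)] {\it Interior Schauder estimate} \cite{Lieberman}. If $v$ solves the same equation on a cylinder, with time-independent $b\in C^{j,1/2}$, then $v(t,\cdot)\in C^{j+2,1/2}$ in the interior, with a bound in terms of $\|b\|_{C^{j,1/2}}$ and $\sup|v|$.
\item[(F3)] {\it Elliptic Harnack inequality} \cite{Serrin}. Let $w>0$ solve $\mathcal Lw+Vw=0$ on a connected open set $U'$. On each compact subset, $\sup w\leq C\inf w$, where $C$ depends on $V$ only through an upper bound for $\|V\|_{L^{2d}(U')}$.
\item[(F4)] {\it Interior $W^{2,2d}$ estimate and Morrey's inequality} \cite[Theorems 9.11 and 7.17]{GT}. If $\overline U\subset U_1$, then
\[
\|w\|_{C^{1,1/2}(\overline U)}\leq C\big(\|w\|_{L^{2d}(U_1)}+\|\mathcal Lw\|_{L^{2d}(U_1)}\big).
\]
\item[(F5)] {\it Girsanov's theorem and Pinsker's inequality.} Two diffusions with generators $\Delta+b_i\cdot\nabla$, bounded drifts and the same initial law have laws on $[0,T]$ at total variation distance at most $\sqrt T\|b_1-b_2\|_\infty$. For processes stopped on leaving a ball, only the drifts on that ball matter.
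\end{enumerate}
In the next two lemmas $M$ is closed, and $u$ is given by \eqref{ut}. All bounds are uniform in the initial law.

\begin{lemma}\label{Lemmakernel}
Let $K$ be a compact subset of an open set $U$, and let $t_0>0$. For $t\geq t_0$, $x\in M$ and $y\in K$,
\[
\max\{k_t(x,y),u_t(y)\}\leq C\Big(1+\sup_U|\nabla\psi|\Big)^de^{\psi(y)},
\]
where $C$ depends only on $t_0,K,U$ and on the metric and $p$ on $U$.
\end{lemma}
\begin{proof}
Let $r:=r_0/(1+\sup_U|\nabla\psi|)$. Here $r_0<\sqrt{t_0}$ is so small that the balls $B(y,2r_0)$, $y\in K$, are coordinate balls inside $U$. On $B(y,r)$, both $r|\nabla\phi|$ and the oscillation of $\psi$ are bounded independently of $\psi$. The function $k_t(x,\cdot)$ solves $\partial_tv=Lv$ and has $\pi$-integral one. By (F1),
\[
k_t(x,y)\leq C\inf_{B(y,r/2)}k_{t+r^2}(x,\cdot)\leq\frac{C}{\pi(B(y,r/2))}\leq Cr^{-d}e^{\psi(y)}.
\]
Integration in $x$ against the initial law gives the bound on $u_t(y)$.
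\end{proof}

\begin{lemma}\label{Lemmaregular}
Fix $T>0$.
\begin{enumerate}
\item[(i)] A bound on $\psi$ in $C^{1,1/2}(M)$ implies a bound on $\log u_T$ in $C^{2,1/2}(M)$.
\item[(ii)] Suppose that $u_T=e^\psi$, and let $K$ be a compact subset of an open set $U$. Then $\psi$ is smooth. For every $j$, a bound on $\psi$ in $C^{1,1/2}(\overline U)$ implies a bound in $C^j(K)$, which involves the metric and $p$ only on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Lemma \ref{Lemmakernel} bounds $u$ from above for $t\geq T/4$. Since $\max u_{T/2}\geq1/Z$, a chain of applications of (F1) bounds $u_T$ from below. Now apply (F2).

(ii) Lemma \ref{Lemmakernel} bounds $u$ on compact subsets of $U$ for $t\geq T/4$. Suppose that $\psi$ is bounded in $C^{j,1/2}_{\mathrm{loc}}(U)$ for some $j\geq1$. By (F2), $u_T=e^\psi$ is bounded in $C^{j+1,1/2}_{\mathrm{loc}}(U)$, and so is $\psi$. Induction gives the bounds, and the case $U=M$ gives smoothness.
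\end{proof}

\subsection{Proof of Proposition \ref{Propclock}}\label{Proofclock}
The function $f$ satisfies $\partial_tf=Lf+|\nabla f|^2$. Define the bounded random variables
\[
A:=\int_0^\tau|\nabla f_t(X_t)|^2dt,\qquad I:=\int_0^\tau(\partial_tf_t)(X_t)dt.
\]

$\bullet$ Step 1: We have
\begin{equation}\label{twoito}
-S=2I-A+\mathcal M,\qquad S=A+\mathcal N,
\end{equation}
where $\mathcal M$ and $\mathcal N$ are terminal values of continuous martingales, each in its own filtration, that start at zero and have total quadratic variation $2A$. Moreover, $\E[\mathcal N\,|\,X_\tau]=0$.\\
{\it Proof of Step 1.} By It\^o's formula, the drift of $f_t(X_t)$ is $\partial_tf+Lf=2\partial_tf-|\nabla f|^2$. This gives the first identity.

For the second, let $Y_t:=X_{\tau-t}$. Let $\PP_\pi$ be the finite measure on paths of the diffusion with initial measure $\pi$. It is invariant under time reversal, and the law of $X$ is $u_0(X_0)\PP_\pi$. In the filtration of $Y$, the density process of this law with respect to $\PP_\pi$ is $u_{\tau-t}(Y_t)$. By Girsanov's theorem, $Y$ has generator $L+2\nabla f_{\tau-t}\cdot\nabla$. The drift of $f_{\tau-t}(Y_t)$ is therefore
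\[
-\partial_tf+Lf+2|\nabla f|^2=|\nabla f|^2,
\]
which gives the second identity. The last claim holds because $Y_0=X_\tau$.\\

$\bullet$ Step 2: $2\tau q(X_\tau)=-\E[\mathcal M\,|\,X_\tau]$.\\
{\it Proof of Step 2.} By the symmetry of the kernel, for bounded $g$ and $t\leq\tau$,
\[
\E[g(X_t)\,|\,X_\tau=x]=\frac{P_{\tau-t}(gu_t)(x)}{u_\tau(x)}.
\]
Take $g=\partial_tf_t=Lu_t/u_t$. Since the generator does not depend on time, $P_{\tau-t}Lu_t=Lu_\tau$, and the right-hand side equals $q(x)$. Hence $\E[I\,|\,X_\tau]=\tau q(X_\tau)$. The sum of the identities in \eqref{twoito} is $2I=-\mathcal M-\mathcal N$, and we condition it on $X_\tau$.\\

$\bullet$ Step 3: The inequalities \eqref{TUR} and \eqref{pointwise} hold.\\
{\it Proof of Step 3.} By Steps 1 and 2,
\[
4\tau^2\E[q(X_\tau)^2]\leq\E\mathcal M^2=2\E A=2\E S,
\]
which is \eqref{TUR}. Since $A$ is bounded, we also have
\[
\E e^{\pm\lambda\mathcal M-\lambda^2A}=1,\qquad \E e^{A/4-S/2}=\E e^{-\mathcal N/2-A/4}=1.
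\]
Thus $\xi_1:=(\lambda|\mathcal M|-\lambda^2A)_+$ and $\xi_2:=(A/4-S/2)_+$ satisfy $\E e^{\xi_1}\leq3$ and $\E e^{\xi_2}\leq2$. By their definitions,
\[
\frac{|\mathcal M|}2\leq\frac{\lambda A}2+\frac{\xi_1}{2\lambda}\leq\lambda S+2\lambda\xi_2+\frac{\xi_1}{2\lambda}\leq\lambda S+\frac\zeta\lambda,\qquad\zeta:=\frac{\xi_1}2+2\xi_2.
\]
The inequality $\xi^m\leq(m/e)^me^\xi$ gives $\|\zeta\|_{L^m}\leq3m$. Now \eqref{pointwise} follows from Step 2.

\subsection{Proof of Proposition \ref{Proplocal}}\label{Prooflocal}
By Proposition \ref{Propequation}, $\psi$ is smooth and $u_T=e^\psi$, where
\[
u_t=\frac{1-\theta}Z+\theta\int_Kk_t(\cdot,y)d\mu'(y).
\]
Write $B:=\sup_U|\nabla\psi|$ and $\psi_K:=\max_K\psi$. All constants below have the dependence stated in the proposition.\\

$\bullet$ Step 1: There is $C_1\geq1$ such that $u_{T/2}\leq e^H$ and $\psi\leq H$ on all of $M$, where
\[
H:=\psi_K+\log C_1+d\log(1+B).
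\]
{\it Proof of Step 1.} Evaluating $u_T=e^\psi$ at a point of $K$ gives $(1-\theta)/Z\leq e^{\psi_K}$. By Lemma \ref{Lemmakernel}, $k_{T/2}(x,y)\leq C(1+B)^de^{\psi_K}$ for all $x\in M$ and $y\in K$. These two bounds prove the first claim. The second follows from $e^\psi=P_{T/2}u_{T/2}$.\\

$\bullet$ Step 2: The function $w:=1+H-\psi\geq1$ solves $\mathcal Lw+Vw=0$, with
\[
\|V\|_{L^{2d}(\nu)}\leq\frac{2(1+6d)}T.
\]
{\it Proof of Step 2.} The equation holds with $V:=\mathcal L\psi/w$. Apply Proposition \ref{Propclock} on the time interval $[T/2,T]$, with $\lambda=1$. By \eqref{elliptic} we have $q=\mathcal L\psi$, and by Step 1,
\[
S=\log u_{T/2}(X_{T/2})-\psi(X_T)\leq w(X_T).
\]
Dividing \eqref{pointwise} by $w(X_T)\geq1$ gives
\[
\frac T2|V(X_T)|\leq1+\E[\zeta\,|\,X_T].
\]
Since $X_T\sim\nu$, the bound follows from Jensen's inequality.\\

$\bullet$ Step 3: $\|\nabla\psi\|_{C^{0,1/2}(\overline U)}\leq C$.\\
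{\it Proof of Step 3.} Choose an open set $U_1$ with $\overline U\subset U_1$ and $\overline{U_1}\subset U'$. By Step 2 and (F3),
\[
\sup_{U_1}w\leq C\min_Kw=C(1+H-\psi_K)\leq C\big(1+\log(1+B)\big).
\]
By Step 2 and (F4),
\[
B\leq\|\nabla\psi\|_{C^{0,1/2}(\overline U)}\leq C\sup_{U_1}w\leq C\big(1+\log(1+B)\big).
\]
This bounds $B$, and then the H\"older norm.

\subsection{Proof of Proposition \ref{Proppoincare}}\label{Proofpoincare}
Write $\|\cdot\|_m$ for the norm of $L^m(\nu)$, and put $N_m:=\|\psi\|_m$. Since $u_0=he^\psi$ is smooth and positive, Proposition \ref{Propclock} applies on $[0,T]$, with
\[
q=\mathcal L\psi,\qquad S=\log h(X_0)+\psi(X_0)-\psi(X_T).
\]

$\bullet$ Step 1: $N_m\leq mC_P\|q\|_m$ for $m\geq2$, and $N_2\leq C_P\|q\|_2$.\\
{\it Proof of Step 1.} The operator $g\mapsto e^{t\mathcal L}g-\int g\,d\nu$ has norm at most $e^{-t/C_P}$ on $L^2(\nu)$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^m(\nu)$ is at most $2e^{-2t/(mC_P)}$. Both claims follow from $\int q\,d\nu=0$ and $\psi=-\int_0^\infty e^{t\mathcal L}q\,dt$.\\

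$\bullet$ Step 2: $N_m$ and $\|q\|_m$ are bounded as stated.\\
{\it Proof of Step 2.} In this step, $C$ does not depend on $m$. Let $s':=s/(s-1)$. We have $(\log h)_+^m\leq(m/(s-1))^mh^{s-1}$, and H\"older's inequality gives $\|\psi\|_{L^m(\mu)}\leq\|h\|_s^{1/m}N_{ms'}$. Hence
\[
\|S_+\|_{L^m}\leq C(m+N_{ms'}).
\]
Using \eqref{pointwise} with $\lambda=(1+N_{ms'})^{-1/2}$, and then Step 1, we obtain
\begin{equation}\label{iteration}
\|q\|_m\leq Cm(1+N_{ms'})^{1/2},\qquad N_m\leq Cm^2(1+N_{ms'})^{1/2}.
\end{equation}
The number $\Lambda:=\sup_{m\geq2}m^{-4}N_m$ is finite, because $\psi$ is bounded. The second inequality in \eqref{iteration} gives $\Lambda\leq C(1+\Lambda)^{1/2}$, so $\Lambda\leq C$. The first then bounds $\|q\|_m$.\\

$\bullet$ Step 3: The estimate \eqref{dimfree} holds.\\
{\it Proof of Step 3.} Let $\chi:=\|h-1\|_2$, so that $\int h\log h\,d\nu\leq\chi^2$. By \eqref{TUR} and Step 1,
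\[
2T^2\|q\|_2^2\leq\int h\log h\,d\nu+\int(h-1)\psi\,d\nu\leq\chi^2+\chi C_P\|q\|_2.
\]
Therefore $\|q\|_2\leq\chi/(\sqrt2\,T)+\chi C_P/(2T^2)$. It remains to note that
\[
\|\nabla\psi\|_2^2=-\int\psi q\,d\nu\leq C_P\|q\|_2^2.
\]

\subsection{Proof of Theorem \ref{Thclosed}}\label{Proofclosed}
We rely on the Leray--Schauder theorem in the following form.
\begin{proposition}\label{PropLS}\cite[Theorem 11.6]{GT}
Let $\mathcal X$ be a Banach space. Let $\mathcal T:[0,1]\times\mathcal X\to\mathcal X$ be continuous, map bounded sets to relatively compact sets, and satisfy $\mathcal T(0,\cdot)=0$. If the solutions of $\psi=\mathcal T(\theta,\psi)$, $\theta\in[0,1]$, form a bounded set, then $\mathcal T(1,\cdot)$ has a fixed point.
\end{proposition}

After multiplying the unknown $\phi$ by a constant, we may assume that $\beta=1$ on $(T-\tau,T)$ for some $\tau\in(0,T]$. Let
\[
\mathcal X:=\Big\{\psi\in C^2(M):\int\psi\,d\nu=0\Big\}.
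\]
For $\psi\in\mathcal X$, let $\mu^\psi$ be the law at time $T-\tau$ of the diffusion in the theorem, with $\phi=\psi-\log p$. Let $u$ be given by \eqref{ut} with initial law $(1-\theta)\pi/Z+\theta\mu^\psi$, and define
\[
\mathcal T(\theta,\psi):=\log u_\tau-\int\log u_\tau\,d\nu.
\]
For $\theta=0$ the function $u$ is constant, so $\mathcal T(0,\cdot)=0$.\\

$\bullet$ Step 1: $\mathcal T$ is compact and continuous.\\
{\it Proof of Step 1.} By Lemma \ref{Lemmaregular}(i), bounded sets are mapped to bounded subsets of $C^{2,1/2}(M)$, which are relatively compact in $C^2(M)$. Let $(\theta_n,\psi_n)\to(\theta,\psi)$. By (F5), the corresponding initial laws converge in total variation, and so do the laws $u^n_\tau e^{-\psi_n}\nu$. Thus $u_\tau^n\to u_\tau$ in $L^1$. Since the sequence $\log u^n_\tau$ is relatively compact in $C^2(M)$, it converges there to $\log u_\tau$.\\

$\bullet$ Step 2: The solutions of $\psi=\mathcal T(\theta,\psi)$ satisfy $u_\tau=e^\psi$ and form a bounded set.\\
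{\it Proof of Step 2.} For such a solution, $u_\tau=ce^\psi$ with a constant $c$, and integration against $\pi$ gives $c=1$. Proposition \ref{Proplocal}, with $K=M$ and $\mu'=\mu^\psi$, bounds $\nabla\psi$ in $C^{0,1/2}(M)$. As $\psi$ has mean zero, it is bounded in $C^{1,1/2}(M)$. Lemma \ref{Lemmaregular}(i) then bounds $\psi=\log u_\tau$ in $C^2(M)$.\\

Proposition \ref{PropLS} provides a fixed point for $\theta=1$. By Step 2 and Proposition \ref{Propequation}, it is smooth, and $\psi-\log p$ steers $\mu^\psi$ to $\nu$ in time $\tau$. This is the assertion of the theorem.

\subsection{Proof of Theorem \ref{Thunique}}\label{Proofunique}
Let $T\geq2$, and let $\psi_1,\psi_2$ be two solutions with $\nu$-mean zero. Denote the associated objects by $L_i$, $P^i_t$ and $u^i$. Constants depend only on $M$ and $p$. Each potential steers its own law at time $T-1$ to $\nu$ in time one. By Proposition \ref{Proplocal} and Lemma \ref{Lemmaregular}(i), $\|\psi_i\|_{C^2}\leq C$.

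The Bakry--\'Emery curvature of $L_i$ is therefore bounded below. This gives $\|\nabla P_t^ig\|_\infty\leq Ct^{-1/2}\operatorname{osc}g$ for $t\leq1$ \cite[Section 4.7]{BGL}. By Lemma \ref{Lemmaregular}(i) with Dirac initial laws, the kernels at time $1/2$ are bounded above and below. Doeblin's argument then gives $\operatorname{osc}P^i_tg\leq Ce^{-ct}\|g\|_{L^1}$ for $t\geq1/2$. Combining these bounds and decreasing $c>0$, we get
\[
\|\nabla P_t^ig\|_\infty\leq Ct^{-1/2}e^{-ct}\|g\|_\infty\quad(t>0),
\]
and
\[
\|\nabla P_t^ig\|_\infty\leq Ce^{-ct}\|g\|_{L^1},\qquad\|\nabla u_t^i\|_\infty\leq Ce^{-ct}\quad(t\geq1).
\]

Put $\omega:=\psi_1-\psi_2$ and $v:=u^1-u^2$. Then $\|\omega\|_\infty\leq C\|\nabla\omega\|_\infty$, and (F5) gives $\|v_1\|_{L^1}\leq C\|\nabla\omega\|_\infty$. Since $\partial_tv=L_1v-\nabla\omega\cdot\nabla u^2$, Duhamel's formula on $[1,T]$ yields
\[
\|\nabla v_T\|_\infty\leq Ce^{-cT}\Big(1+\int_1^T(T-t)^{-1/2}dt\Big)\|\nabla\omega\|_\infty.
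\]
From $u^i_T=e^{\psi_i}$ we have
\[
\nabla\omega=e^{-\psi_1}\nabla v_T+(e^{-\psi_1}-e^{-\psi_2})\nabla u_T^2.
\]
Hence $\|\nabla\omega\|_\infty\leq C\sqrt Te^{-cT}\|\nabla\omega\|_\infty$, and $\omega=0$ when $T$ is large.

\subsection{Proof of Theorem \ref{Theuclid}}\label{Proofeuclid}
Let $B_r$ be the open Euclidean ball of radius $r$ about the origin. Identify $\widehat M:=\R^d\cup\{\infty\}$ with the sphere by stereographic projection. Below, $R$ runs through the large integers.\\

$\bullet$ Step 1: There are metrics $g_R$ and smooth positive probability measures $\nu_R$ on $\widehat M$ such that, on $B_R$, the metric $g_R$ is Euclidean and $\nu_R=\nu$. Under Assumption \ref{Apoincare}, they can be chosen with Poincar\'e constant at most $C_P+1/R$.\\
{\it Proof of Step 1.} Let $\nu_R$ be a smooth positive probability measure that agrees with $\nu$ on $B_{R+2}$. Let $g_E$ be the Euclidean metric, and let $g_S:=(1+|x|^2)^{-2}g_E$, which is a round metric on $\widehat M$. Take a smooth cutoff $\eta$ that equals $1$ on $B_R$ and vanishes outside $B_{R+1}$. For $\varepsilon\in(0,1]$, put
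\[
g_R:=\eta g_E+(1-\eta)\varepsilon^2g_S.
\]
This proves the first claim.

For the second, let $F$ be smooth on $\widehat M$, and let $\mathcal E:=\int|\nabla F|_{g_R}^2d\nu_R$. Subtract a constant so that $F$ has $\nu_R$-mean zero on the cap $D:=\widehat M\setminus B_{R+1}$. The Poincar\'e inequality on $(D,g_S,\nu_R)$ gives $\|F\|_{L^2(D,\nu_R)}\leq C_R\varepsilon\sqrt{\mathcal E}$, with $C_R$ independent of $\varepsilon$. Let $\tilde F:=\tilde\eta F$, where the cutoff $\tilde\eta$ equals $1$ on $B_{R+1}$ and is supported in $B_{R+2}$. Since $g_R\leq g_E$, we have
\[
\|F-\tilde F\|_{L^2(\nu_R)}\leq C_R\varepsilon\sqrt{\mathcal E},\qquad\big\||\nabla\tilde F|_{g_E}\big\|_{L^2(\nu)}\leq(1+C_R\varepsilon)\sqrt{\mathcal E}.
\]
The function $\tilde F$ has the same variance under $\nu$ and $\nu_R$. Hence
\[
(\operatorname{Var}_{\nu_R}F)^{1/2}\leq\big(\sqrt{C_P}(1+C_R\varepsilon)+C_R\varepsilon\big)\sqrt{\mathcal E},
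\]
and it suffices to take $\varepsilon$ small.\\

Under Assumption \ref{Acompact}, set $\mu_R:=\mu$. Under Assumption \ref{Apoincare}, set $\mu_R:=h_R\nu_R$, where the $h_R$ are smooth positive probability densities with $\|h_R-h1_{B_R}\|_{L^s(\nu_R)}\to0$. In both cases $\mu_R\to\mu$ in total variation. By Theorem \ref{Thclosed}, a smooth potential $\phi_R$ on $(\widehat M,g_R)$ steers $\mu_R$ to $\nu_R$ in time $T$. Let $\psi_R$, $\pi_R$ and $X^R$ be the corresponding objects of Subsection \ref{sec-2-2}. We fix the additive constant by $\psi_R(0)=0$.\\

$\bullet$ Step 2: Along a subsequence, $\phi_R$ converges in $C^\infty_{\mathrm{loc}}(\R^d)$ to a smooth function $\phi$.\\
{\it Proof of Step 2.} On each fixed ball, $\nabla\psi_R$ is bounded in $C^{0,1/2}$ uniformly in large $R$. Under Assumption \ref{Acompact}, this is Proposition \ref{Proplocal} with $\theta=1$, $K=\operatorname{supp}\mu$, and balls $U,U'$. Under Assumption \ref{Apoincare}, it follows from Proposition \ref{Proppoincare}, applied to $\psi_R$ minus its mean, and from (F4). Lemma \ref{Lemmaregular}(ii) then bounds all derivatives locally, and the Arzel\`a--Ascoli theorem applies.\\

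For a path $X$, let $\tau_r:=\inf\{t\geq0:X_t\notin B_r\}$.\\

$\bullet$ Step 3: For every $a>0$,
\[
\lim_{r\to\infty}\limsup_{R\to\infty}\PP\big(X^R_T\in B_a,\ \tau_r\leq T\big)=0.
\]
{\it Proof of Step 3.} Fix $\varepsilon>0$, and choose $b>a+1$ with $\mu(B_{b-1})>1-\varepsilon$. The drifts are uniformly bounded on $B_b$. Hence there is $\delta\in(0,T)$ such that $\PP(\tau_b\leq\delta)\leq2\varepsilon$ for $X^R$, for all large $R$. By Lemma \ref{Lemmakernel} and Step 2, the law of $X^R_\delta$ is at most $C\pi_R$ on $B_b$, and $\pi_R(B_b)\leq C$. Here $C$ does not depend on $R$ or $r$. For $b<r<R$, the Markov property gives
\begin{equation}\label{excursion}
\PP\big(X^R_T\in B_a,\ \tau_r\leq T\big)\leq2\varepsilon+C\,\PP_{\pi_R}(G),
\end{equation}
where $T':=T-\delta$ and
\[
G:=\{X_0\in B_b,\ X_{T'}\in B_b,\ \tau_r\leq T'\}.
\]

We estimate $\PP_{\pi_R}(G)$ by the decomposition of Lyons and Zheng \cite{LZ}. Take a smooth $F$ with $F=0$ on $B_b$, $F=1$ outside $B_r$, and $|\nabla F|\leq2/(r-b)$. With $L$ the generator of $X^R$, let
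\[
\mathcal M_t:=F(X_t)-F(X_0)-\int_0^tLF(X_{t'})dt',
\]
and let $\mathcal N_t$ be the same functional of the reversed path $t\mapsto X_{T'-t}$. The integrals cancel in the identity
\[
2\big(F(X_t)-F(X_0)\big)=\mathcal M_t-\mathcal N_{T'}+\mathcal N_{T'-t}.
\]
On $G$, therefore, $\sup_t|\mathcal M_t|\geq2/3$ or $\sup_t|\mathcal N_t|\geq2/3$. From any starting point, $\mathcal M$ is a martingale with quadratic variation at most $8T/(r-b)^2$. Reversibility and Doob's inequality give
\[
\PP_{\pi_R}(G)\leq2\,\PP_{\pi_R}\Big(X_0\in B_b,\ \sup_{t\leq T'}|\mathcal M_t|\geq\frac23\Big)\leq\frac{36T\,\pi_R(B_b)}{(r-b)^2}.
\]
We insert this into \eqref{excursion} and let $R\to\infty$, then $r\to\infty$, and then $\varepsilon\to0$.\\

$\bullet$ Step 4: The potential $\phi$ steers $\mu$ to $\nu$ in time $T$.\\
{\it Proof of Step 4.} Let $X$ solve \eqref{langevin} up to its explosion time $\tau_\infty$, and let $F\in C_c(\R^d)$. For fixed $r$, Step 2, (F5) and the convergence of $\mu_R$ give
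\[
\E\big[F(X^R_T);\tau_r>T\big]\to\E\big[F(X_T);\tau_r>T\big]
\]
along the subsequence. Also, $\E F(X_T^R)=\int F\,d\nu$ for large $R$. Letting $r\to\infty$ and using Step 3, we obtain
\[
\E\big[F(X_T);\tau_\infty>T\big]=\int F\,d\nu.
\]
Since $\nu$ has total mass one, $\tau_\infty>T$ almost surely, and $X_T\sim\nu$.\\

Finally, suppose that Assumption \ref{Apoincare} holds with $s=2$. Then $\|h_R-1\|_{L^2(\nu_R)}\to\|h-1\|_{L^2(\nu)}$. Apply \eqref{dimfree} to $\psi_R$, restrict the integral on the left to a fixed ball, and let $R\to\infty$. Letting the radius of the ball tend to infinity proves \eqref{dimfree} for $\psi=\phi+\log p$.

\begin{thebibliography}{99}
\bibitem{ACDS} E. Agoritsas, G. Catania, A. Decelle and B. Seoane, Explaining the effects of non-convergent MCMC in the training of energy-based models, {\it ICML}, 2023.
\bibitem{AS} D. G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, {\it Arch. Rational Mech. Anal.} 25 (1967), 81--122.
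\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt, Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence, {\it Bernoulli} 24 (2018), 333--353.
\bibitem{CHO} A. M. G. Cox, D. Hobson and J. Ob\l\'oj, Time-homogeneous diffusions with a given marginal at a random time, {\it ESAIM Probab. Stat.} 15 (2011), S11--S24.
\bibitem{DF} N. De Nitti and X. Fern\'andez-Real, Optimal transport of measures via autonomous vector fields, arXiv:2405.06503.
\bibitem{EHJT} E. Ekstr\"om, D. Hobson, S. Janson and J. Tysk, Can time-homogeneous diffusions produce any distribution?, {\it Probab. Theory Related Fields} 155 (2013), 493--520.
\bibitem{EFM} {\it Equilibrium flow maps}, arXiv:2612.10110.
\bibitem{Follmer} H. F\"ollmer, Random fields and diffusion processes, in {\it \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math. 1362, Springer, 1988.
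\bibitem{FJ} J. Fontbona and B. Jourdain, A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations, {\it Ann. Probab.} 44 (2016), 131--170.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{Guan} V. Guan et al., Gradient-flow SDEs have unique transient population dynamics, arXiv preprint, 2025.
\bibitem{HGJ} T. Hashimoto, D. Gifford and T. Jaakkola, Learning population-level diffusions with generative RNNs, {\it ICML}, 2016.
\bibitem{Isakov} V. Isakov, Inverse parabolic problems with the final overdetermination, {\it Comm. Pure Appl. Math.} 44 (1991), 185--209.
\bibitem{KST} I. Karatzas, W. Schachermayer and B. Tschiderer, A trajectorial approach to the gradient flow properties of Langevin--Smoluchowski diffusions, {\it Theory Probab. Appl.} 66 (2022), 668--707.
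\bibitem{Kim} D. Kim, Deterministic dynamics of sampling processes in score-based diffusion models with multiplicative noise conditioning, arXiv preprint, January 2026.
\bibitem{KS} T. Koyuk and U. Seifert, Thermodynamic uncertainty relation for time-dependent driving, {\it Phys. Rev. Lett.} 125 (2020), 260604.
\bibitem{BTM} Lee Cheuk-Kit, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M. S. Albergo and E. Vanden-Eijnden, Beckmann transport models: from autonomous flows to one-step maps, arXiv:2608.01692.
\bibitem{Lieberman} G. M. Lieberman, {\it Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{LGU} K. Liu, Z. Gong and M. Ueda, Thermodynamic uncertainty relation for arbitrary initial states, {\it Phys. Rev. Lett.} 125 (2020), 140602.
\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\it Ast\'erisque} 157--158 (1988), 249--271.
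\bibitem{NHZW} E. Nijkamp, M. Hill, S.-C. Zhu and Y. N. Wu, Learning non-convergent non-persistent short-run MCMC toward energy-based model, {\it NeurIPS}, 2019.
\bibitem{Noble} J. M. Noble, Time homogeneous diffusions with a given marginal at a deterministic time, {\it Stochastic Process. Appl.} 123 (2013), 675--718.
\bibitem{Serrin} J. Serrin, Local behavior of solutions of quasi-linear equations, {\it Acta Math.} 111 (1964), 247--302.
\bibitem{SE20} Y. Song and S. Ermon, Improved techniques for training score-based generative models, {\it NeurIPS}, 2020.
\bibitem{SSKKEP} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, Score-based generative modeling through stochastic differential equations, {\it ICLR}, 2021.
\end{thebibliography}
\end{document}
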